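# The Harmonic Threshold for Fast Risk-Averse Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications such as team formation call for a matching in an uncertain hypergraph that has high expected reward and bounded risk. Tsourakakis, Sekar, Lam and Yang turn any $c$-approximation for maximum weight matching into a $\frac{c}{2+c}$-approximation for this problem, using $O(\log m)$ calls on a hypergraph with $m$ hyperedges. We study the following question:

> How much must a fast matching algorithm lose when it is made risk-averse?

For hypergraphs of unrestricted rank, the answer is the ratio $\rho(c)=\frac{c}{1+hc}$, where $h=1+\frac12+\frac16+\frac1{42}+\cdots=1.691\ldots$ is the harmonic constant of bin packing. For every fixed $\varepsilon>0$, a black-box reduction attains $\rho(c)-\varepsilon$ with $O(\log\log m)$ calls. Every black-box reduction needs $\Omega(m)$ calls to attain $\rho(c)+\varepsilon$, and $\Omega(\log\log m)$ calls to attain any constant ratio.

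Our main result extends the threshold to algorithms that read the whole hypergraph. We construct a class of hypergraphs on which maximum weight matching has a $c$-approximation in time $O(N\log N)$, where $N$ is the input size. Under the randomized Strong Exponential Time Hypothesis, the ratio $\rho(c)+\varepsilon$ for the risk-bounded problem on this class requires time $N^{6/5-o(1)}$. In particular, an exact near-linear matching algorithm guarantees no more than $0.3716\ldots$ in near-linear time, although $\frac12-\varepsilon$ is attainable in polynomial time.

## 1 Introduction

In an uncertain hypergraph, each hyperedge $e$ yields a random reward with mean $r_e$ and standard deviation $\sigma_e$. A hyperedge may be a team, for example, and its reward the outcome of the team's project. Tsourakakis et al. [20] ask for a matching of maximum expected reward whose risk $\sum_e\sigma_e$ is at most a given bound. Their method treats an existing matching algorithm as a black box and calls it only a few times. A near-linear matching algorithm therefore gives a near-linear risk-averse one, at the price of a lower approximation ratio.

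The following example suggests why some loss is necessary. Let the risk bound be $1$, and consider three types of risky teams, with
$$(r,\sigma)=(1,\ 0.505),\qquad(\tfrac12,\ 0.34),\qquad(\tfrac16,\ 0.145).$$
One team of each type fits within the bound. Together with riskless teams of total reward $1$, they earn $\frac83$. Teams of a single risky type earn at most $1$, because only one, two or six of them fit.

Now suppose that the good combination is unique, while large matchings of a single type are plentiful. A matching algorithm that ignores risk will keep returning the latter, even if it is exact. Longer lists of types push the gap from $\frac83$ towards $1+h=2.691\ldots$

A reduction could try to escape this example by reweighting the hyperedges, deleting most of them, or inspecting the hypergraph directly. This leads to our central question:

> Given a near-linear $c$-approximation for maximum weight matching, what is the best ratio that *any* near-linear algorithm can guarantee under a risk bound?

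Write $\rho(c)=\frac{c}{1+hc}$ and fix $\varepsilon>0$. Our contributions are the following.

**A better reduction.** We obtain the ratio $\rho(c)-\varepsilon$ with $O(\log\log m)$ calls (Theorem 1). The table compares the general reductions, omitting $\varepsilon$.

| Reduction | Ratio | At $c=1$ | Calls |
|---|---|---|---|
| Tsourakakis et al. [20] | $c/(2+c)$ | $0.3333$ | $O(\log m)$ |
| Kulik et al. [17] | $c/(1+2c)$ | $0.3333$ | one binary search |
| **Theorem 1** | $c/(1+hc)$ | $0.3716$ | $O(\log\log m)$ |
| Kulik et al. [17], with enumeration | $c/(1+c)$ | $0.5$ | $O(m^2)$ binary searches |

**Unconditional lower bounds.** Both parameters of Theorem 1 are optimal for black-box reductions, including randomized ones with unlimited computation. The ratio $\rho(c)+\varepsilon$ requires $\Omega(m)$ calls (Theorem 2). Any constant ratio requires $\Omega(\log\log m)$ calls, even to an exact black box (Theorem 4).

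**A lower bound on running time.** Our main result (Theorem 3) removes the black-box restriction. For each $c\in(0,1]$ we give a class of hypergraphs, closed under deletion of hyperedges, with an $O(N\log N)$-time $c$-approximation for all nonnegative weights. Assuming the randomized Strong Exponential Time Hypothesis (SETH), no algorithm attains $\rho(c)+\varepsilon$ on this class under a risk bound in time $O(N^{6/5-\eta})$, for any $\eta>0$.

The lower bounds use hyperedges of unbounded size. They concern the general reduction, Theorem 3 of [20], and do not apply to graphs or to hypergraphs of fixed rank.

## 2 Related Work

**Budgeted optimization.** A risk bound is a knapsack constraint. The closest work is that of Kulik, Shachnai and Tamir [17], whose Lagrangian reductions appear in the table. They show that $\frac{c}{1+c}$ is tight for algorithms that combine the two solutions found by their Lagrangian search. Doron-Arad and Shachnai [11] show, under the Small Set Expansion Hypothesis, that $\frac12$ is the best polynomial-time ratio for budgeted independent set in bipartite graphs. These barriers leave open whether $\frac{c}{1+c}$ can be reached without enumeration. Our threshold lies strictly between the two ratios of [17] for every $c$.

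**Graphs and bounded rank.** Budgeted matching in graphs has an approximation scheme [4]. For fixed rank $k$, the ratio $\frac1{k+1+\varepsilon}$ is attainable in polynomial time [7], also under a budget on a monotone symmetric norm [2]. Without a budget, the best polynomial-time ratio is $(4+o(1))/k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [14].

**The harmonic constant.** The constant $h$ and Lemma 1 are classical in bin packing; see Lee and Lee [18]. Kohli and Krishnamurti [16] found the same constant in a greedy heuristic for integer knapsack. Lemma 2 is in the spirit of Bar-Noy, Ladner and Tamir [3], who showed that unit fractions can be packed with almost no waste.

**Oracle lower bounds.** Bruggmann and Zenklusen [5] hide a special feasible set from a linear optimization oracle to prove hardness of submodular maximization. Theorem 2 uses the same general idea. Daskalakis, Diakonikolas and Yannakakis [8] prove a doubly logarithmic lower bound for approximating Pareto curves with an oracle for weighted sums of two objectives. Theorem 4 allows arbitrary weights in a call.

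**Fine-grained complexity and Ramsey graphs.** SETH originates in [15]. We build on Williams' reduction from satisfiability to orthogonal vectors [22], replacing the two halves of an assignment by Shamir shares [19]. Abboud, Rubinstein and Williams [1] developed a general framework for inapproximability under SETH, which we do not need. Our easy matching instances use the graphs of Erdős and Rogers [13]. We construct them by the method of Dudek and Rödl [12], on a family of lines like that of Wenger [21]. Approximation schemes and lower bounds of a different kind, for budgeted matchings and matroids, appear in [9, 10].

## 3 Model and Proposed Method

**Problem definition.** A hypergraph $H$ has a set $E$ of $m$ hyperedges and size $N=\sum_{e\in E}|e|$. A matching is a set of pairwise disjoint hyperedges. For $S\subseteq E$, put
$$R(S)=\sum_{e\in S}r_e,\qquad \mathit{risk}(S)=\sum_{e\in S}\sigma_e,$$
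and write $w(S)=\sum_{e\in S}w_e$ for any vector $w$. The Bounded Risk Maximum Weighted Matching problem (BR-MWM) of [20] is
$$\mathrm{OPT}=\max\{R(M): M\text{ is a matching and }\mathit{risk}(M)\le B\}.$$
We scale $B$ to $1$ and discard hyperedges with $r_e\le0$ or $\sigma_e>1$. A matching of risk at most $1$ is *feasible*. Arithmetic operations, including floors, take unit time.

We use only that risk is additive and nonnegative, so all results also hold when it is measured by variance. Every pair $r>0$, $\sigma\ge0$ is realized by a weighted Bernoulli hyperedge with probability $p=r^2/(r^2+\sigma^2)$ and weight $r/p$. The lower bounds therefore hold in that model.

**Black-box reductions.** A *$c$-approximate black box* receives nonnegative weights on $E$. It returns a matching whose weight is at least $c$ times the maximum. Calls on sub-hypergraphs are simulated by zero weights.

A *black-box reduction* sees all $r_e$ and $\sigma_e$, and learns which hyperedges intersect only through the answers to its calls. It must work with every $c$-approximate black box. The algorithm of [20] is of this kind. A randomized algorithm *attains ratio $\alpha$* if, on every instance, it outputs a feasible matching of reward at least $\alpha\cdot\mathrm{OPT}$ with probability at least $\frac23$. Calls are counted in the worst case.

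**Rounded risks.** Let $t_1=1$ and $t_{i+1}=t_i(t_i+1)$, and define $h=\sum_{i\ge1}1/t_i$. Note that
$$\frac1{t_i}-\frac1{t_i+1}=\frac1{t_{i+1}}.\tag{1}$$
Round each risk up to a unit fraction: $u_e=1/\lfloor1/\sigma_e\rfloor$ if $\sigma_e>0$, and $u_e=0$ otherwise. The first lemma bounds the cost of this rounding. We include the standard proof.

**Lemma 1** ([18]). *If $\mathit{risk}(S)\le1$, then $u(S)\le h$.*

*Proof.* We show by induction on $|S|$ that, for every $i$, $\mathit{risk}(S)\le1/t_i$ implies $u(S)\le\sum_{j\ge i}1/t_j$.

Suppose some $e\in S$ has $\sigma_e>1/(t_i+1)$. Then $u_e=1/t_i$. By (1), the rest of $S$ has risk at most $1/t_{i+1}$, and induction applies.

Otherwise every $e\in S$ with $\sigma_e>0$ has $\lfloor1/\sigma_e\rfloor\ge t_i+1$, so $u_e\le(1+\frac1{t_i+1})\sigma_e$. Summing gives $u(S)\le1/t_i+1/t_{i+1}$. ∎

The benefit of rounding is that unit fractions can be trimmed to the risk bound without a further loss.

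**Lemma 2.** *Let $\tau>0$. Suppose that $r_e=\tau u_e+w_e$ with $w_e\ge0$ for all $e\in S$, and that $w(S)\ge\tau$. Then a set $T\subseteq S$ with $\mathit{risk}(T)\le1$ and $R(T)\ge\tau$ can be found in time $O(m\log m)$.*

*Proof.* If $u(S)\le1$, take $T=S$. If, for some $j$, the set $S$ contains $j$ hyperedges with $u_e=1/j$, take those.

Otherwise sort $S$ by nondecreasing $u_e$. Let $T_1$ be the longest prefix with $u(T_1)\le1$, and let $1/J$ be the rounded risk of the next hyperedge. Then $u(T_1)>1-1/J$, and every member of $T_1$ has $u_e\le1/J$. The remaining hyperedges fall into the groups
$$G_j=\{e\in S\setminus T_1:u_e=1/j\},\qquad 2\le j\le J,$$
and each group has $u(G_j)<1$.

For each nonempty $G_j$, form $T_j$ by adding to $G_j$ the longest prefix of $T_1$ that keeps $u(T_j)\le1$. This prefix is proper, because $u(G_j)+u(T_1)\ge1/J+u(T_1)>1$. The first omitted hyperedge has $u_e\le1/J$, so $u(T_j)>1-1/J$.

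We now have at most $J$ sets, including $T_1$, that together cover $S$. One of them, $T$, has $w(T)\ge\tau/J$. Hence
$$R(T)=\tau u(T)+w(T)\ge\tau(1-1/J)+\tau/J=\tau,$$
and $\mathit{risk}(T)\le u(T)\le1$. All the sets can be evaluated with prefix sums and binary search. ∎

**Algorithm.** For a target $\tau>0$, the procedure $\mathrm{Test}(\tau)$ works as follows.

1. Call the black box with weights $w_e=\max\{0,\ r_e-\tau u_e\}$.
2. Let $S$ consist of the hyperedges of positive weight in the answer.
3. If $w(S)\ge\tau$, return the set given by Lemma 2. Otherwise report failure.

Let $r_{\max}$ be the largest reward and put $\tau_i=(1+\varepsilon)^ir_{\max}$. Start with $\mathit{low}=0$ and $\mathit{high}=\lceil\log_{1+\varepsilon}m\rceil$, and store a single hyperedge of reward $r_{\max}$.

While $\mathit{high}-\mathit{low}>1$, run $\mathrm{Test}(\tau_i)$ at the middle index $i$. On success, store the returned set and put $\mathit{low}=i$. On failure, put $\mathit{high}=i$. Finally, output the stored set.

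**Theorem 1.** *For $\varepsilon\in(0,1)$ and any $c$-approximate black box, the algorithm attains ratio $\rho(c)-\varepsilon$. It makes $O(\log\log m+\log\frac1\varepsilon)$ calls and uses $O(m\log m)$ further time per call.*

*Proof.* Let $M^*$ be an optimal feasible matching. If $\mathrm{Test}(\tau)$ fails, then by Lemma 1,
$$\tau>w(S)\ge c\,w(M^*)\ge c\,(\mathrm{OPT}-h\tau),$$
which means $\tau>\rho(c)\,\mathrm{OPT}$. Initially $\tau_{\mathit{high}}\ge m\,r_{\max}\ge\mathrm{OPT}$.

So throughout the search, $\tau_{\mathit{high}}\ge\rho(c)\,\mathrm{OPT}$, and the stored set is a feasible matching of reward at least $\tau_{\mathit{low}}$. At the end, $\tau_{\mathit{low}}\ge\tau_{\mathit{high}}/(1+\varepsilon)\ge(\rho(c)-\varepsilon)\,\mathrm{OPT}$. The search ranges over $O(\varepsilon^{-1}\log m)$ indices, which gives the number of calls. ∎

## 4 Lower Bounds

### 4.1 Planted instances

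Fix $c\in(0,1]$ and $\varepsilon>0$. For integers $a>\ell\ge1$, put
$$b=\lfloor a/c\rfloor,\qquad W=\frac{b-\ell}{a}+\sum_{i=1}^{\ell}\frac1{t_i}.$$
By taking first $\ell$ and then $a$ large, we can bring $W$ arbitrarily close to $1/c+h=1/\rho(c)$. Fix $\ell$ and $a$ so that
$$(\rho(c)+\varepsilon)\,W>1.\tag{2}$$
In Sections 4.1–4.3, hidden constants may depend on $c$ and $\varepsilon$.

Call a hypergraph *planted* if its hyperedges are divided into types $E_1,\dots,E_b$ and there is a set $P$ with the following properties.

- **(P1)** $P$ is empty or has exactly one hyperedge of each type.
- **(P2)** Two hyperedges of different types are disjoint if and only if both belong to $P$.
- **(P3)** A matching within one type has at most $a$ hyperedges.

A matching within one type is *pure*. By (P2), every matching is pure or is a subset of $P$. Give each hyperedge of type $i$ the reward and risk
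$$(r_e,\sigma_e)=\begin{cases}\left(\dfrac1{t_i},\ \dfrac1{t_i+1}+\dfrac1{\ell\,t_{\ell+1}}\right)&\text{if }i\le\ell,\\[2ex](1/a,\ 0)&\text{if }i>\ell.\end{cases}$$

**Lemma 3.** *Every planted hypergraph has the following properties.*

*(i) If $P\ne\emptyset$, then every feasible matching of reward at least $(\rho(c)+\varepsilon)\mathrm{OPT}$ is a subset of $P$ with at least two hyperedges.*

*(ii) Given weights $w\ge0$, let $V$ be the maximum weight of a pure matching, and call $e$ heavy if $w_e>V/a$. If $P$ has no heavy hyperedge, then $V$ is at least $c$ times the weight of every matching.*

*Proof.* (i) By (1), $\sum_{i\le\ell}\frac1{t_i+1}=1-\frac1{t_{\ell+1}}$. Thus $P$ has risk $1$ and reward $W$. By (2), the matching in question has reward greater than $1$.

A feasible pure matching has reward at most $1$. Indeed, it has at most $t_i$ hyperedges if its type is $i\le\ell$, and at most $a$ hyperedges otherwise. So the matching in question is not pure.

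(ii) We have $w(P)\le bV/a\le V/c$. ∎

Thus an algorithm that beats $\rho(c)$ must find part of $P$, while a matching algorithm may ignore $P$ unless it contains a heavy hyperedge. The next two constructions ensure that few hyperedges are heavy.

### 4.2 Beating the threshold takes linearly many calls

Any prescribed pattern of pairwise intersections is realized by a hypergraph: give each intersecting pair its own common node. We use this fact here and in Section 4.4.

**Theorem 2.** *Fix $c\in(0,1]$ and $\varepsilon>0$. On hypergraphs of unrestricted rank, every randomized black-box reduction that attains ratio $\rho(c)+\varepsilon$ from a $c$-approximate black box makes $\Omega(m)$ calls.*

*Proof.* Divide the $m$ hyperedges into $b$ types of size at least $\lfloor m/b\rfloor$. Give each hyperedge an independent uniform color in $[a]$. Two hyperedges of the same type are disjoint exactly when their colors differ. Independently of the colors, form $P$ by choosing a uniform hyperedge of each type, and impose (P2). The result is a planted hypergraph.

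Define the *ideal answer* to a call $w$ as follows. Scan each type in order of decreasing weight, breaking ties by index, until all $a$ colors have appeared or the type is exhausted. The first hyperedges of the colors seen form a maximum weight matching of that type. The ideal answer is the best of these $b$ matchings, with ties again broken by index.

An unscanned hyperedge weighs no more than each of the $a$ hyperedges chosen in its type, so it is not heavy. Let the black box give the ideal answer if the scans avoid $P$, and an optimal matching otherwise. By Lemma 3(ii), this black box is $c$-approximate.

Fix the coins of a reduction that makes at most $Q$ calls, and run it with ideal answers. This run is independent of $P$ and depends only on the colors scanned so far. Each newly scanned hyperedge therefore has a uniform color. By the coupon collector bound, one scan of one type inspects at most $a^2$ new hyperedges in expectation. The set $Z$ of all scanned hyperedges satisfies $\mathbb E|Z|\le Qba^2$.

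If $Z\cap P=\emptyset$, the real run equals the ideal run. By Lemma 3(i), it then succeeds only if the first hyperedge of the ideal output lies in $P$. Each hyperedge lies in $P$ with probability at most $1/\lfloor m/b\rfloor$. The success probability is therefore at most
$$\frac{Qba^2+1}{\lfloor m/b\rfloor}.$$
After averaging over the coins, this must be at least $\frac23$. Hence $Q=\Omega(m)$. ∎

**Remark.** For $c=1$ the bound is tight up to a factor $O(\log\log m)$, by the following variant of the enumeration in [17].

Guess the hyperedge $f$ of largest reward in an optimum, and force it into the answer with a huge weight. Put $B'=1-\sigma_f$. Give each other hyperedge with $r_e\le r_f$ and $\sigma_e\le B'$ the weight $\max\{0,r_e-\tau\sigma_e/B'\}$, reading $0/0$ as $0$. Give the rest weight zero. Let $S$ be the positive-weight part of the answer, without $f$.

If $\mathit{risk}(S)\le B'$, then $S\cup\{f\}$ is feasible and earns at least $\mathrm{OPT}-\tau$. Otherwise take the shortest prefix of $S$ with risk above $B'$ and replace its last hyperedge by $f$. This set is feasible and earns at least $\tau$. A binary search on $\tau$ for each $f$ gives ratio $\frac12-\varepsilon$ with $O(m\log\log m)$ calls.

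### 4.3 Beating the threshold takes superlinear time

Let $s_\kappa$ be the infimum of all $\delta$ such that $\kappa$-SAT on $n$ variables has a randomized $O(2^{\delta n})$-time algorithm. *Randomized SETH* asserts that $\lim_\kappa s_\kappa=1$. Define $s'_\kappa$ in the same way for formulas promised to have at most one satisfying assignment. We use one external result, due to Calabro, Impagliazzo, Kabanets and Paturi [6]:
$$\lim_{\kappa\to\infty}s'_\kappa=\lim_{\kappa\to\infty}s_\kappa.\tag{3}$$

**Theorem 3.** *For every $c\in(0,1]$ and $\varepsilon>0$ there is a class $\mathcal C$ of labeled hypergraphs, of unbounded rank and closed under deletion of hyperedges, with the following properties.*

*(i) Maximum weight matching on $\mathcal C$, with arbitrary nonnegative weights, has a deterministic $c$-approximation that runs in time $O(N\log N)$.*

*(ii) Assuming randomized SETH, for no $\eta>0$ does a randomized $O(N^{6/5-\eta})$-time algorithm attain ratio $\rho(c)+\varepsilon$ for BR-MWM on $\mathcal C$.*

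The labels are the names of the nodes and hyperedges, and the algorithms in both parts may read them. For $c=1$, the algorithm in (i) is exact. By Theorem 1, the ratio $\rho(c)-\varepsilon$ is attainable on $\mathcal C$ in time $O(N\log N\log\log N)$.

The instances of Theorem 2 do not suffice here. Once the colors are visible, all the weight can be put on one color, which makes a constant fraction of the hyperedges heavy. We need a structure in which few hyperedges are heavy under *every* weight vector.

**The structure within a type.** Let $q$ be a power of two and $X=\mathbb F_q^3$. Call an affine line *special* if it has direction $(1,\xi,\xi^2)$ for some $\xi\in\mathbb F_q$. A *coloring* $\chi$ consists of a map $\chi_L:L\to[a]$ for each special line $L$. In the graph $G_\chi$ on $X$, two points are adjacent if they lie on a special line $L$ and have different colors under $\chi_L$. Call $\chi$ *good* if every set of $2aq^2$ points contains a clique of size $a$.

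**Lemma 4.** *Every clique of $G_\chi$ lies on a special line and has at most $a$ points. For fixed $a$, a uniformly random coloring is good with probability $1-o(1)$ as $q\to\infty$.*

*Proof.* A non-collinear triangle would give three distinct special directions in one plane. These directions are linearly independent, by the Vandermonde determinant. So every triangle is collinear, and every clique lies on a special line. Its points have distinct colors on that line.

Fix a set $U$ of $2aq^2$ points. For each $\xi$, the $q^2$ lines of direction $(1,\xi,\xi^2)$ partition $X$. Split the points of $U$ on each line into disjoint $a$-tuples, leaving fewer than $a$ points over. This gives at least $q^2$ tuples for each $\xi$, and at least $q^3$ in total.

Each tuple is a clique with probability $a!/a^a\ge e^{-a}$. These events are independent, since they involve disjoint sets of (line, point) pairs. A union bound over $U$ shows that $\chi$ fails to be good with probability at most
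$$q^{6aq^2}\exp(-e^{-a}q^3)=o(1).\qquad∎$$

**The structure between types.** Fix a field $K$ with $2^p\ge b$ elements, and distinct $\lambda_1,\dots,\lambda_b\in K$. Let $\varphi$ be a CNF formula on $n$ variables with at most one satisfying assignment. By adding variables fixed by unit clauses, assume that $6p$ divides $n$. Put $d=n/(2p)$ and $q=2^{n/6}$.

View an assignment as a pair $(y,z)\in K^d\times K^d$, each variable being one bit of one coordinate. Its *$i$-th share* is $y+\lambda_iz$. For $i\ne j$ and any $x,x'\in K^d$, exactly one assignment has $i$-th share $x$ and $j$-th share $x'$. Moreover, its coordinates $y_s,z_s$ depend only on $x_s,x'_s$.

For a clause $C$, let $I(C)\subseteq[d]$ be the set of coordinates that hold its variables. For $i<j$, a *witness for $(i,j)$* is a triple $(C,\alpha,\beta)$ with $\alpha,\beta\in K^{I(C)}$ such that $C$ is false whenever the $i$-th and $j$-th shares restrict to $\alpha$ and $\beta$ on $I(C)$. A formula of fixed clause width has $n^{O(1)}$ witnesses.

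**The hypergraph.** Both $K^d$ and $X$ consist of strings of $n/2$ bits, and we identify them as sets. Let $\pi(x)\in\mathbb F_q^2$ be the first two coordinates of $x$ as a point of $X$.

The hypergraph $H(\varphi,\chi)$ has one hyperedge $e(i,x)$ of type $i$ for each $i\in[b]$ and $x\in X$. It has three kinds of nodes.

1. For each type $i$ and non-special line $L$, the node $(i,L)$ belongs to $e(i,x)$ for all $x\in L$.
2. For each type $i$, special line $L$ and color $\gamma$, the node $(i,L,\gamma)$ belongs to $e(i,x)$ for all $x\in L$ with $\chi_L(x)=\gamma$.
3. For each $i<j$, each $g,g'\in\mathbb F_q^2$ and each witness $\omega=(C,\alpha,\beta)$ for $(i,j)$, the node $(i,j,g,g',\omega)$ belongs to
   - every $e(i,x)$ with $\pi(x)=g$ and $x|_{I(C)}=\alpha$, and
   - every $e(j,x')$ with $\pi(x')=g'$ and $x'|_{I(C)}=\beta$.

**Lemma 5.** *For $x\ne x'$, the hyperedges $e(i,x)$ and $e(i,x')$ are disjoint if and only if $x$ and $x'$ are adjacent in $G_\chi$. The hypergraph $H(\varphi,\chi)$ is planted, with $P=\emptyset$ if $\varphi$ is unsatisfiable, and $P=\{e(i,y+\lambda_iz):i\in[b]\}$ if $(y,z)$ satisfies $\varphi$.*

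*Proof.* Exactly one line passes through $x$ and $x'$. It gives the two hyperedges a common node of the first or second kind exactly when the points are non-adjacent. A common node of the third kind requires $\pi(x)=\pi(x')$. In that case the line has direction $(0,0,1)$ and is not special, so the points are non-adjacent anyway. This proves the first claim, and (P3) follows from Lemma 4.

For $i<j$, the hyperedges $e(i,x)$ and $e(j,x')$ can share only nodes of the form $(i,j,\pi(x),\pi(x'),\omega)$. They share one exactly when the assignment determined by the shares $x,x'$ falsifies a clause. So they are disjoint exactly when $x$ and $x'$ are the corresponding shares of a satisfying assignment. There is at most one such assignment, which gives (P1) and (P2). ∎

Let $\mathcal C$ consist of all $H(\varphi,\chi)$ in which $\chi$ is good and $\varphi$ has at most one satisfying assignment and at most $q$ witnesses, together with everything obtained from them by deleting hyperedges. Number the witnesses, so that every name has $O(\log q)$ bits. Every hyperedge has more than $q^2$ nodes, since $q^2+q+1$ lines pass through each point. Names therefore occupy $O(1)$ machine words.

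*Proof of Theorem 3(i).* Treat deleted hyperedges as having weight zero, and let $P'$ be the part of $P$ that is present. Sort the nodes of each hyperedge by name.

First we find a best pure matching. For each node $(i,L,\gamma)$, record a hyperedge of maximum weight that contains it. For fixed $(i,L)$, the recorded hyperedges form a matching. By Lemmas 4 and 5, the best of these matchings, $M_0$, has weight $V$. This step takes time $O(N\log N)$.

Each type has fewer than $2aq^2$ heavy hyperedges. Otherwise, since $\chi$ is good, some $a$ of them would form a pure matching of weight greater than $V$.

Next we test each heavy hyperedge $e$ for disjointness from every hyperedge $f$ of another type. The nodes of $f$ that belong to this pair of types form $q^2$ blocks of equal size, indexed by the pair $(g,g')$. Only one block can meet $e$, and the names of $e$ and $f$ identify it. Locating that block and looking up its nodes in $e$ takes time $O(|f|q^{-2}\log N)$. Summing over all $f$ and over fewer than $2abq^2$ heavy hyperedges gives $O(N\log N)$.

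If some test finds a disjoint pair, then $e$ together with all the hyperedges found disjoint from it is exactly $P'$. We return the better of $P'$ and $M_0$, which is optimal.

If no test finds a disjoint pair, we return $M_0$. In this case either $|P'|\le1$, so $M_0$ is optimal, or $P$ has no heavy hyperedge, so Lemma 3(ii) applies. ∎

*Proof of Theorem 3(ii).* Suppose that such an algorithm exists. We may assume $\eta\le\frac15$. Fix $\kappa$, and let $\varphi$ be a $\kappa$-CNF formula with at most one satisfying assignment. For large $n$ it has at most $q$ witnesses.

Draw $\chi$ uniformly at random and build $H(\varphi,\chi)$, with the rewards and risks of Section 4.1. There are $bq^3$ hyperedges, each with $q^2n^{O(1)}$ nodes. The size and the construction time are therefore
$$q^5n^{O(1)}=2^{5n/6}n^{O(1)}.$$
Run the algorithm, stopping it at its time bound. If its output contains two hyperedges of different types, decode the assignment that they determine. Accept if this assignment satisfies $\varphi$.

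An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable and $\chi$ is good, then by Lemmas 3(i) and 5 we accept with probability at least $\frac23$. By Lemma 4, two independent repetitions give an algorithm with error below $\frac13$ for large $n$.

Its running time is $2^{(1-5\eta/6)n}n^{O(1)}$. Thus $s'_\kappa\le1-5\eta/6$ for every $\kappa$. By (3), this contradicts randomized SETH. ∎

Theorems 1 and 3 answer the question of the introduction.

**Corollary 1.** *Assume randomized SETH. Consider the ratios that are attainable for BR-MWM in time $N^{1+o(1)}$ on every class of hypergraphs that has a deterministic $N^{1+o(1)}$-time $c$-approximation for maximum weight matching. Their supremum is exactly $\frac{c}{1+hc}$.*

### 4.4 Any constant ratio takes $\Omega(\log\log m)$ calls

The calls in Theorem 1 are spent on finding the scale of $\mathrm{OPT}$. We show that no choice of weights avoids this search.

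**Theorem 4.** *Fix $\delta\in(0,1]$. On hypergraphs of unrestricted rank, every randomized black-box reduction that attains ratio $\delta$ makes at least $\frac1{16}\log_2\log_2m-O(1)$ calls, even if the black box is exact.*

*Proof.* Let the reduction make at most $Q\ge1$ calls, and fix its coins. Choose an integer $\Lambda>1/\delta$ and put
$$D=8Q,\qquad\Gamma=20D\,2^D,\qquad n_{D+1}=\Lambda^{2^D},\qquad n_j=\Gamma^3n_{j+1}^2\quad(1\le j\le D).$$
Then $\Gamma^3n_1=(\Gamma^3n_{D+1})^{2^D}$, so $\log_2(2^Dn_1)=O(2^{16Q}\log\Lambda)$. It suffices to show that whenever $m\ge2^Dn_1$, the reduction succeeds with probability less than $\frac12$ on the following random instance.

*The instance.* Divide the hyperedges into types $0,\dots,2^D-1$, each of size at least $n_1$. Hyperedges of type $s$ have reward $1$ and risk $\Lambda^{-s}$. Place the types from left to right at the leaves of a complete binary tree. Choose a uniform root-to-leaf path, ending at a type $s^*$.

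If step $j$ of the path goes right, then each type below the left child at that step receives a *bundle of level $j$*. This is a uniformly random set of $n_j$ of its hyperedges. Type $s^*$ receives a uniformly random bundle of level $D+1$ and size $n_{D+1}$. Given the path, the bundles are independent. Two hyperedges are disjoint exactly when they lie in a common bundle.

Only types $s\le s^*$ have a bundle, and each has one. Hence $\mathrm{OPT}=\Lambda^{s^*}$. If $s^*\ge1$, every feasible matching of reward greater than $\mathrm{OPT}/\Lambda$ lies in the bundle of level $D+1$.

The black box returns a single hyperedge or a whole bundle of maximum weight. It breaks ties in favor of single hyperedges, then of lower levels, then by index. It is exact.

*An ideal run.* We answer the calls while walking down the path. Each call resumes the walk where the previous call stopped. Suppose that the current call is $w$ and the next step is $j$. Let $A_L$ and $A_R$ be the largest average weights of a type below the left and the right child, respectively. The *stopping direction* is left if
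$$A_R\ge\Gamma n_{j+1}A_L,$$
and right otherwise.

Now take step $j$. If it goes in the stopping direction, answer with the best single hyperedge or bundle of level at most $j$, breaking ties as above. Otherwise continue with the same call.

The call in progress at step $j$ is determined by the earlier steps and the bundles of level less than $j$. So each step stops with conditional probability $\frac12$. The expected number of fair tosses needed for $Q$ heads is $2Q$. By Markov's inequality, the run needs more than $D$ steps with probability at most $\frac14$.

*The ideal answers are rarely wrong.* Suppose that step $j$ stops. Condition on the whole path and on the bundles of level less than $j$. This fixes $w$ and leaves the other bundles uniform. The ideal answer differs from the real one only if it is outweighed by a *deep* bundle, meaning one of level greater than $j$. There are at most $2^D$ deep bundles, each of size at most $n_{j+1}$. Let $w_{\max}$ be the largest weight of a hyperedge.

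If the step goes left, each deep bundle has expected weight at most $n_{j+1}A_L\le A_R/\Gamma\le w_{\max}/\Gamma$. It outweighs the best single hyperedge with probability at most $1/\Gamma$.

If the step goes right, then $A_R<\Gamma n_{j+1}A_L$. Put $\theta=\Gamma^2n_{j+1}^2A_L>0$. Each deep bundle has expected weight at most $n_{j+1}A_R\le\theta/\Gamma$, so its weight exceeds $\theta$ with probability at most $1/\Gamma$. If $w_{\max}\ge\theta$, the ideal answer weighs at least $\theta$. Otherwise consider the level-$j$ bundle in a type of average weight $A_L$. Its weight has mean $n_jA_L=\Gamma\theta$. Its variance is at most that for sampling with replacement, hence at most $w_{\max}\Gamma\theta\le\Gamma\theta^2$. By Chebyshev's inequality, it weighs less than $\theta$ with probability at most $\Gamma/(\Gamma-1)^2\le4/\Gamma$.

Summing over $j$, some ideal answer is wrong with probability at most $D(2^D+4)/\Gamma\le\frac1{10}$.

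*The output.* If the ideal run finishes within $D$ steps and has no wrong answer, it equals the real run. Given the path, the ideal output is independent of the bundle of level $D+1$. It is a nonempty subset of that bundle with probability at most $n_{D+1}/n_1\le1/\Gamma$. Including the event $s^*=0$, the reduction succeeds with probability at most
$$\frac14+\frac1{10}+\frac1\Gamma+2^{-D}<\frac12.\qquad∎$$

## 5 Conclusion

For hypergraphs of unrestricted rank, the guarantee $\frac{c}{2+c}$ of [20] can be raised to within any $\varepsilon$ of $\frac{c}{1+hc}$, and the number of calls lowered to $O(\log\log m)$. A black-box reduction cannot use asymptotically fewer calls, and it needs linearly many to gain a constant in the ratio. Under randomized SETH, the same ratio is the limit for near-linear algorithms with full access to the input.

Two questions remain. Our SETH instances have rank about $N^{2/5}$, and we do not know the best ratio of a fast reduction as a function of both $c$ and a fixed rank $k$. We also do not know whether the exponent $\frac65$ in Theorem 3 is optimal.
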